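# Single-Row Cuts in Mixed Binary Conflict Analysis Stall at Half the Gap on Bounded-Degree Planar Max-Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Cut-based conflict analysis learns constraints by adding up inequalities and applying cuts to one inequality at a time. Mexi, Serrano, Berthold, Gleixner and Nordström showed that it remains applicable in the presence of continuous variables. We determine how far this extension can be improved by better reductions.

We study solvers that branch on binary variables and may use every cut valid for one aggregated row together with the variable bounds, with no limit on rank or coefficient size. Consider the standard formulation of max-cut that minimizes the number of uncut edges, with edge variables treated as continuous. Its LP bound is zero. On every planar graph with $m$ edges, $2m$ coefficient tightenings prove a bound of half the optimum. On every planar graph of bounded degree, exceeding half the optimum by $\varepsilon m$, for fixed $\varepsilon>0$, requires $2^{\Omega(m)}$ cuts or nodes, even with an objective cutoff. If the edge variables are declared binary, $3m$ cuts close the whole gap. For a family of parity constraints of arity $r$, the corresponding threshold is a $2^{1-r}$ fraction of the gap.

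We also give a resolution step for bounded mixed binary programs that uses a disjunctive cut from two rows. With a fixed branching order it proves optimality on $N$ disjoint triangles in $2N$ conflicts, where single-row solvers need $2^{\Omega(N)}$ cuts or nodes.

## 1 Introduction

Mixed integer programming (MIP) solvers have long learned from infeasible subproblems by extracting clauses from a conflict graph (Achterberg 2007). Pseudo-Boolean solvers developed an alternative that works on the linear constraints themselves (Chai and Kuehlmann 2005; Elffers and Nordström 2018). They repeatedly add the *reason constraint* of a propagation to the *conflict constraint*. To keep the sum infeasible, they first *reduce* the reason by applying a cut to it.

Mexi et al. (2024) brought this method to MIP. They gave a stronger reduction based on mixed integer rounding (MIR). For mixed binary programs, they showed that a suitable reduction exists once the continuous bound changes behind the reason have been resolved. Every cut in their algorithms comes from a single row, namely a nonnegative combination of known inequalities, together with the variable bounds.

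Such cuts are known as aggregation cuts. Bodur et al. (2018) analyze their closure and rank for pure integer packing and covering problems. One round of them need not contain all split cuts (Bodur et al. 2019), and the same holds for MIR cuts from nonnegative aggregations without slack variables (Bonami and Cornuéjols 2008). Projecting out continuous variables before cutting can also lose strength (Bodur, Dash and Günlük 2017). These comparisons do not bound the power of a solver that keeps its continuous variables, reuses its cuts to any depth, and mixes them with an objective cutoff.

For iterated cuts, there are linear lower bounds on rank (Dash and Dubey 2021) and exponential lower bounds on length obtained by interpolation (Pudlák 1997; Dash 2010; Filmus, Hrubeš and Lauria 2016). Those bounds hold for split cuts too, so they do not isolate the cost of cutting from one row.

### 1.1 Questions Studied and Our Contributions

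We ask what the best possible reduction could achieve on mixed binary programs. We allow a reduction to return the entire mixed integer hull of its row. We also grant the solver exact LP solving, optimal bound tightening, local cuts and arbitrary branching on the binary variables.

Our main result is a lower bound for the usual linearization of soft constraints by continuous penalty variables (Theorem 1). It yields matching thresholds for two families.

- For max-cut on any planar graph of bounded degree, the threshold between linear and exponential proofs lies at half the optimum, up to an additive $\varepsilon m$ (Proposition 2 and Theorem 2).
- For disjoint pairs of contradictory parity constraints of fixed arity $r$, it lies at a $2^{1-r}$ fraction of the optimum (Proposition 3).

The max-cut instances have linear-size proofs when the penalty variables are declared binary. They also have linear-size proofs by one round of disjunctive cuts. To our knowledge, neither the thresholds nor this exponential separation has appeared in the literature.

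Our second contribution shows that conflict analysis can get past the barrier. A resolution step that cuts from the reason and the conflict jointly is always applicable to bounded mixed binary programs under binary branching (Proposition 4). On disjoint triangles it gives an exponential gain over every single-row solver (Theorem 3).

### 1.2 Organization of This Paper

Section 2 defines the programs and the solver model. Section 3 derives half the gap, and Section 4 proves the general lower bound. Section 5 applies it to planar graphs and parity constraints. Section 6 presents the two-row step, and Section 7 concludes.

## 2 Preliminaries and Notation

### 2.1 Programs with Soft Constraints

For a clause $C$ over binary variables $x_1,\dots,x_n$, let $C(x)$ be the sum of its literals, where $\bar x_i=1-x_i$. Given nonempty sets of clauses $\mathcal C_1,\dots,\mathcal C_m$, we consider

$$
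\min\Big\{\sum_{j=1}^m z_j \;:\; z_j+C(x)\ge 1\ \ (j\in[m],\ C\in\mathcal C_j),\quad x\in\{0,1\}^n,\ z\in[0,1]^m\Big\}. \tag{1}
$$

We write $\mathrm{opt}$ for the optimal value, and $P(\beta)$ for the LP relaxation together with the *cutoff* $\sum_j z_j\le\beta$. Proving $\mathrm{opt}>\beta$ means proving that $P(\beta)$ has no point with binary $x$.

For $v\in\{0,1\}^n$, let $\chi_C(v)$ be $1$ if $v$ falsifies $C$ and $0$ otherwise. Let $f_j=\max_{C\in\mathcal C_j}\chi_C$.

The *max-cut program* of a simple graph without isolated vertices has, for each edge $e=ab$, the rows

$$
z_e+x_a+x_b\ge1,\qquad z_e+\bar x_a+\bar x_b\ge 1. \tag{2}
$$

Here $\mathrm{opt}$ is the least number of uncut edges. The LP bound is $0$, attained at $x=(\frac12,\dots,\frac12)$.

### 2.2 Single-Row Proofs

A *single-row cut* is an inequality valid for all points that satisfy one given row, the current bounds and the integrality of $x$. The following definition grants all such cuts from a row in one step.

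**Definition 1.** A *single-row derivation* from $S_0\subseteq\{0,1\}^n$ starts with $K_0=P(\beta)\cap(\operatorname{conv}S_0\times\mathbb R^m)$. Let $B_{t-1}$ be the smallest box containing the projection of $K_{t-1}$ onto $z$. Step $t$ chooses any half-space $R_t\supseteq K_{t-1}$ and sets

$$
X_t=R_t\cap(S_{t-1}\times B_{t-1}),\qquad S_t=\operatorname{proj}_xX_t,\qquad K_t=K_{t-1}\cap\operatorname{conv}X_t .
$$

The derivation *refutes* $S_0$ in $T$ steps if $K_T=\emptyset$. A *single-row proof* of $\mathrm{opt}>\beta$ is a cover of $\{0,1\}^n$ by sets, each with a refutation. Its *size* is the number of sets plus the total number of steps.

**Proposition 1.** *Suppose a solver proves $\mathrm{opt}>\beta$ by branching on $x$ only. Suppose it obtains every new inequality or bound, local or global, by nonnegative combination or by a single-row cut. If the run has $N$ leaves and uses $c$ cuts, there is a single-row proof of size at most $N(c+1)$.*

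*Proof.* For a leaf, let $S_0$ consist of the binary vectors satisfying its branching decisions. Go through the global inequalities and those local to the path to this leaf, in the order of their derivation. We keep all of them valid for the current set $K_t$.

A nonnegative combination needs no step. For a cut, take its row as $R_t$. The continuous bounds used by the cut hold on $B_{t-1}$. The binary fixings it uses define a face $F$ of the cube with $K_{t-1}\subseteq F\times\mathbb R^m$. Hence $K_t\subseteq\operatorname{conv}(X_t\cap(F\times\mathbb R^m))$, and the cut is valid for $K_t$.

The inequalities at a pruned leaf have no common solution, so the last set is empty. ∎

Algorithms 1–3 of Mexi et al. (2024) use only these operations. Resolution, weakening and propagation of continuous bounds are nonnegative combinations. Coefficient tightening, Chvátal–Gomory cuts, complemented MIR cuts and the rounding of a propagated binary bound are single-row cuts. Proposition 1 therefore also applies after any change of their reduction or strengthening to another single-row cut. It covers dual proofs from the LP relaxation as well.

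The model does not cover cuts that substitute slack variables or variable bound constraints, such as Gomory cuts from the tableau. Nor does it cover dual reductions, disjunctions on $z$, or the detection of implied integrality (van der Hulst and Walter 2025).

## 3 The Simple Case: Closing Half the Gap

We write $z(O)=\sum_{e\in O}z_e$ for a set of edges $O$.

**Example 1.** Let $O$ be an odd cycle through a vertex $a$. Walk around $O$ from $a$ and add the two kinds of rows in (2) alternately. Depending on the kind used first, the sum is $z(O)+2x_a\ge1$ or $z(O)+2\bar x_a\ge1$. Coefficient tightening gives

$$
z(O)+x_a\ge1,\qquad z(O)+\bar x_a\ge1. \tag{3}
$$

Resolving on $x_a$ yields $z(O)\ge\frac12$. Since $x_a$ is binary, the two rows together imply $z(O)\ge1$, so the resolvent has lost a factor of two.

**Proposition 2.** *For the max-cut program of a planar graph with $m$ edges, at most $2m$ coefficient tightenings and nonnegative combinations derive $\sum_ez_e\ge\mathrm{opt}/2$. If $z$ is declared binary, at most $3m$ single-row cuts derive $\sum_e z_e\ge\mathrm{opt}$.*

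*Proof.* Planar graphs are weakly bipartite (Grötschel and Pulleyblank 1981; see also Guenin 2001). In particular,

$$
\min\Big\{\sum_e z_e: z\ge0,\ z(O)\ge1\text{ for all odd cycles }O\Big\}=\mathrm{opt}.
$$

A basic optimal dual solution gives weights $y_O>0$ on at most $m$ odd cycles, with $\sum_Oy_O=\mathrm{opt}$ and $\sum_{O\ni e}y_O\le1$ for each edge $e$. Apply Example 1 to these cycles. Then $\sum_ez_e\ge\sum_Oy_Oz(O)\ge\mathrm{opt}/2$. For binary $z$, first round each $z(O)\ge\frac12$ to $z(O)\ge1$. ∎

With continuous $z$, each inequality $z(O)\ge1$ is a disjunctive cut for the LP relaxation and the single variable $x_a$. Thus $m$ such cuts also close the whole gap.

## 4 A Lower Bound for All Single-Row Reductions

One might hope to recover the lost factor by further cuts, particularly from rows that involve the cutoff. We show that this is exponentially expensive.

Let $\mu$ be a distribution on $\{0,1\}^n$. We call it *$k$-local* if the variables can be partitioned into mutually independent blocks with $\sum_b c_b^2\le km$. Here $c_b$ counts the indices $j$ for which $\mathcal C_j$ involves a variable of block $b$. Define

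$$
\tau(\mu)=\sum_{j=1}^m\ \max_{C\in\mathcal C_j}\mathbb E_\mu\chi_C .
$$

The expected objective value is $\sum_j\mathbb E_\mu\max_C\chi_C$. In $\tau$, the maximum and the expectation are exchanged.

**Theorem 1.** *Let $0<\delta\le\frac12$ and $m\ge4/\delta^2$. Let $\mu$ be $k$-local with $\mu(f_j=0)\ge\delta$ for all $j$. If $\beta\ge\tau(\mu)+3\delta m$, then every single-row proof of $\mathrm{opt}>\beta$ for (1) has size at least*

$$
\frac{\delta^3}{16m}\exp\Big(\frac{\delta^6m}{8k}\Big).
$$

A fractional point survives all cuts from a row if it is an average of mixed binary points that satisfy the row and the bounds. We therefore represent its $x$-part by a distribution on a set $A$ of binary vectors. We show that a whole polyhedron of such points survives a step once an exponentially small part of $A$ is discarded. The count at the end is a bottleneck argument in the tradition of Haken (1985).

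### 4.1 The Surviving Points

Write $\tau=\tau(\mu)$ and set

$$
\eta=\delta^3/4,\qquad q=2\exp\big(-\delta^6m/(8k)\big),\qquad\alpha=q/\eta .
$$

The assumptions give

$$
\eta m\le\delta^2m/8\le\delta m/16,\qquad 1\le\delta^2m/4\le\delta m/8. \tag{4}
$$

A *local sum* is a function $h=\sum_jh_j$, where $h_j:\{0,1\}^n\to[0,1]$ depends only on the variables of $\mathcal C_j$. A vector $v$ is *typical* for $h$ if $|h(v)-\mathbb E_\mu h|\le\eta m$.

Changing block $b$ changes $h$ by at most $c_b$. By the inequality of McDiarmid (1989), $h$ deviates from its mean by more than $s$ with probability at most $2\exp(-2s^2/\sum_bc_b^2)$. Thus the atypical vectors of any local sum have measure at most $q$.

An index $j$ is *forced* by $A\subseteq\{0,1\}^n$ if $f_j=1$ on all of $A$. We call $A$ *regular* if $\mu(A)\ge\alpha$ and $\mu(A\cap\{f_j=0\})\ge\alpha$ for every unforced $j$.

Given $A$ and $i\in[m]$, we assign to each $j$ a set $\mathcal L_j$ of lower functions and an upper function $u_j$.

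| Index $j$ | $\mathcal L_j$ | $u_j$ |
|---|---|---|
| forced | $\{1\}$ | $1$ |
| unforced, $j\ne i$ | $\{\chi_C:C\in\mathcal C_j\}\cup\{\delta\}$ | $\max\{f_j,\delta\}$ |
| unforced, $j=i$ | $\{\chi_C:C\in\mathcal C_j\}$ | $1$ |

In all cases $0\le\ell\le u_j\le1$ pointwise for $\ell\in\mathcal L_j$. The exceptional index $i$ will prevent bound tightening on $z_i$.

Let $Q_i(A)$ be the polyhedron of pairs $(p,z)$, where $p$ is a probability distribution on $A$ and

$$
\mathbb E_p\ell\le z_j\le\mathbb E_pu_j\quad(j\in[m],\ \ell\in\mathcal L_j),\qquad\sum_jz_j\le\beta. \tag{5}
$$

The *image* of $(p,z)$ is $(\mathbb E_pv,z)$. It lies in $P(\beta)$, because $\chi_C(v)\ge1-C(v)$.

If $A'\subseteq A$, then $Q_i(A')\subseteq Q_i(A)$. Indeed, an index forced by $A'$ but not by $A$ has $z_j=1$, and its old upper function equals $1$ on $A'$.

**Lemma 1.** *Let $A$ be regular. Then at most $\delta m/8$ indices are forced, and every $Q_i(A)$ is nonempty. If $i$ is unforced, $Q_i(A)$ contains a point with $z_i=0$ and a point with $z_i=1$.*

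*Proof.* Let $J$ be the set of forced indices. The local sum $\sum_{j\in J}f_j$ equals $|J|$ on $A$ and has mean at most $(1-\delta)|J|$. Since $\mu(A)>q$, some vector in $A$ is typical for it. Hence $\delta|J|\le\eta m$, and $|J|\le\delta m/8$ by (4).

Let $D=A$ if $i$ is forced, and $D=A\cap\{f_i=0\}$ otherwise. Let $p$ be $\mu$ conditioned on $D$, and put $z_j=\max_{\ell\in\mathcal L_j}\mathbb E_p\ell$. This satisfies the lower and upper constraints in (5).

For the cutoff, choose $C_j\in\mathcal C_j$ maximizing $\mathbb E_p\chi_{C_j}$. The local sum $h=\sum_j\chi_{C_j}$ has $\mathbb E_\mu h\le\tau$. Its atypical vectors have $p$-measure at most $q/\alpha=\eta$, so $\mathbb E_ph\le\tau+2\eta m$. By (4),

$$
\sum_jz_j\le|J|+\delta m+\mathbb E_ph\le\tau+\tfrac54\delta m\le\beta-1 .
$$

Thus $(p,z)\in Q_i(A)$. If $i$ is unforced, then $z_i=0$, and raising $z_i$ to $1$ preserves (5). ∎

### 4.2 The Effect of One Row

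**Lemma 2.** *Let $A$ be regular, and let the half-space $R$ contain the image of $Q_i(A)$. Then there is a set $W\subseteq\{0,1\}^n$ with $\mu(W)\le2q$ and the following property. For every $(p,z)\in Q_i(A)$ with $p(W)=0$, there is a map $\zeta:\operatorname{supp}p\to[0,1]^m$ such that $\mathbb E_p\zeta=z$ and $(v,\zeta(v))\in R$ for all $v\in\operatorname{supp}p$.*

*Proof.* We decompose $R$ into parts whose continuous coefficients do not cancel, construct a map for each part, and combine the maps.

*Step 1: Decomposing the row.* Write $R$ as $g^\top z\ge w(x)$ with $w$ affine. Then $g^\top z-\mathbb E_pw\ge0$ on $Q_i(A)$, which is nonempty by Lemma 1. LP duality applied to (5) gives multipliers $\lambda_j,\kappa_j,\nu\ge0$ and convex combinations $\bar\ell_j$ of the functions in $\mathcal L_j$ such that

$$
g_j=\lambda_j-\kappa_j-\nu,\qquad w(v)\le\sum_j\lambda_j\bar\ell_j(v)-\sum_j\kappa_ju_j(v)-\nu\beta\quad(v\in A).
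$$

Since $\bar\ell_j\le u_j$, both relations survive subtracting $\min\{\lambda_j,\kappa_j\}$ from $\lambda_j$ and $\kappa_j$. So assume $\lambda_j\kappa_j=0$.

Put $\lambda_j'=\max\{\lambda_j-\nu,0\}$. Put $\gamma_j=\max\{1-\lambda_j/\nu,0\}$ if $\nu>0$, and $\gamma_j=0$ otherwise. Then $\gamma_j\in[0,1]$ and $\lambda_j=\lambda'_j+\nu(1-\gamma_j)$. With

$$
\psi=\beta-\sum_j(1-\gamma_j)\bar\ell_j
$$

we obtain

$$
g_j=\lambda'_j-\kappa_j-\nu\gamma_j,\qquad w\le\sum_j\lambda'_j\bar\ell_j-\sum_j\kappa_ju_j-\nu\psi\quad\text{on }A. \tag{6}
$$

Moreover, $\lambda'_j>0$ implies $\kappa_j=\gamma_j=0$.

*Step 2: Choosing $W$.* Let $W$ consist of the vectors that are atypical for one of the local sums

$$
h=\sum_j(1-\gamma_j)\bar\ell_j,\qquad h'=\sum_j\gamma_j(1-f_j).
$$

Then $\mu(W)\le2q$, and $W$ does not depend on $(p,z)$. Lemma 1 gives $\mathbb E_\mu h\le\tau+\delta m+\delta m/8$.

Now fix $(p,z)\in Q_i(A)$ with $p(W)=0$. By typicality and (4), every $v\in\operatorname{supp}p$ satisfies

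$$
\psi(v)\ge\delta m,\qquad|\psi(v)-\mathbb E_p\psi|\le2\eta m,\qquad h'(v)\ge\delta\sum_j\gamma_j-\eta m. \tag{7}
$$

*Step 3: The lower and upper parts.* Since $\mathbb E_p\bar\ell_j\le z_j\le1$, there is $\theta_j\in[0,1]$ for which $\zeta^{\rm low}_j=\bar\ell_j+\theta_j(1-\bar\ell_j)$ has mean $z_j$. Also put $\zeta_j^{\rm up}=(z_j/\mathbb E_pu_j)\,u_j$. Both functions take values in $[0,1]$ and have mean $z_j$, and

$$
\zeta_j^{\rm low}\ge\bar\ell_j,\qquad\zeta_j^{\rm up}\le u_j. \tag{8}
$$

*Step 4: The cutoff part.* We construct $\zeta^{\rm cut}:\operatorname{supp}p\to[0,1]^m$ with mean $z$ and

$$
\gamma^\top\zeta^{\rm cut}(v)\le\psi(v). \tag{9}
$$

If $\sum_j\gamma_j\le\delta m$, the constant map $z$ works by (7).

Otherwise, put $d_i=0$ and $d_j=\delta\,\mathbb E_p(1-f_j)$ for $j\ne i$. Forced indices have $d_j=0$. For unforced $j\ne i$, (5) gives

$$
z_j\ge\delta\ge d_j,\qquad 1-z_j\ge(1-\delta)\,\mathbb E_p(1-f_j)\ge d_j .
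$$

Hence $z+sd\in[0,1]^m$ whenever $|s|\le1$. By (7) and (4),

$$
\gamma^\top d\ge\delta(\mathbb E_ph'-1)\ge\delta(\delta^2m-\eta m-1)\ge\delta^3m/2=2\eta m .
$$

It follows from (7) that

$$
\zeta^{\rm cut}(v)=z+\frac{\psi(v)-\mathbb E_p\psi}{\gamma^\top d}\,d
$$

lies in $[0,1]^m$. Its mean is $z$. Finally, (5) implies $\gamma^\top z\le\beta-\sum_j(1-\gamma_j)z_j\le\mathbb E_p\psi$, which proves (9).

*Step 5: Combining the maps.* Define

$$
\zeta_j=\begin{cases}\zeta_j^{\rm low}&\text{if }\lambda_j'>0,\\[2pt] \dfrac{\kappa_j\zeta_j^{\rm up}+\nu\gamma_j\zeta^{\rm cut}_j}{\kappa_j+\nu\gamma_j}&\text{if }\kappa_j+\nu\gamma_j>0,\\[6pt] z_j&\text{otherwise.}\end{cases}
$$

The first two cases exclude each other by Step 1. The map $\zeta$ takes values in $[0,1]^m$ and has mean $z$. By (6), (8) and (9),

$$
g^\top\zeta(v)=\sum_j\lambda'_j\zeta_j^{\rm low}(v)-\sum_j\kappa_j\zeta_j^{\rm up}(v)-\nu\gamma^\top\zeta^{\rm cut}(v)\ge w(v). \qquad∎
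$$

### 4.3 Proof of Theorem 1

We claim that $S_0$ cannot be refuted in $T$ steps if

$$
\mu(S_0)\ge2mqT+(m+1)\alpha. \tag{10}
$$

Given a derivation, we construct regular sets $S_0\supseteq A_0\supseteq\dots\supseteq A_T$ with the following invariant.

> For every $i$ and every $(p,z)\in Q_i(A_t)$, the support of $p$ lies in $S_t$ and the image of $(p,z)$ lies in $K_t$.

To *clean* a set $A$, repeatedly delete any nonempty subset $A\cap\{f_j=0\}$ of measure less than $\alpha$. After such a deletion, $j$ stays forced. All cleanings in the construction together therefore remove measure at most $m\alpha$. Apart from cleaning, each step will remove measure at most $2mq$. By (10), each cleaned set then has measure at least $\alpha$ and is regular.

Let $A_0$ be the result of cleaning $S_0$. The invariant holds because all images lie in $P(\beta)$.

For step $t$, the invariant and Lemma 1 show that the $j$-th side of $B_{t-1}$ is $[0,1]$ if $j$ is not forced by $A_{t-1}$, and contains $1$ if it is. The half-space $R_t$ contains the image of each $Q_i(A_{t-1})$, so Lemma 2 provides sets $W_1,\dots,W_m$. Let $A_t$ be the result of cleaning $A_{t-1}\setminus\bigcup_iW_i$.

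Take $(p,z)\in Q_i(A_t)\subseteq Q_i(A_{t-1})$, and let $\zeta$ be its map from Lemma 2. If $j$ is forced by $A_{t-1}$, then $z_j=1$, and so $\zeta_j=1$ on the support of $p$. Hence $\zeta(v)\in B_{t-1}$ and $(v,\zeta(v))\in X_t$ for all $v\in\operatorname{supp}p$. This shows $\operatorname{supp}p\subseteq S_t$. Averaging shows that the image of $(p,z)$ lies in $\operatorname{conv}X_t$, and hence in $K_t$.

By Lemma 1, $K_T\neq\emptyset$, which proves the claim. A set refuted in $T$ steps thus has measure less than

$$
2mqT+(m+1)\alpha\le\frac{2mq}{\eta}(T+1).
$$

The sets of a proof cover $\{0,1\}^n$, so its size is at least $\eta/(2mq)$. This is the stated bound. ∎

**Remark 1.** The points $\zeta(v)$ are in general fractional. This is where the proof uses that $z$ is continuous.

## 5 Matching Thresholds

### 5.1 Planar Max-Cut

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds. Consider the max-cut program of any planar graph with $m$ edges and maximum degree $\Delta$, and let $0<\delta\le\frac12$.*

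1. *If $\beta<\mathrm{opt}/2$, there is a single-row proof of $\mathrm{opt}>\beta$ of size at most $2m+1$.*
2. *If $\beta\ge\mathrm{opt}/2+4\delta m$, every such proof has size at least $\dfrac{\delta^3}{16m}\exp\big(c\,\delta^8m/\Delta^3\big)$.*

*Proof.* Part 1 follows from Propositions 1 and 2. For part 2 we take $c\le1$. We may then assume $m\ge4/\delta^2$, since otherwise the bound is below $1$.

By Lipton and Tarjan (1980), there is a constant $c_0\ge1$ such that, for every positive integer $s$, any planar graph on $n$ vertices has a set of at most $c_0n/\sqrt s$ vertices whose removal leaves components with at most $s$ vertices. Take $s=\lceil(2c_0\Delta/\delta)^2\rceil$. Use the components and the individual removed vertices as blocks. Since $n\le2m$, at most $\delta m$ edges join different blocks.

Fix an optimal vector $v^*$, and define $\mu$ independently on each block. With probability $2\delta$, assign the block uniformly at random. Otherwise assign it according to $v^*$ or its complement, with equal probability.

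Each block meets at most $s\Delta$ edges, and each edge meets at most two blocks. So $\mu$ is $k$-local with $k=2s\Delta=O(\Delta^3/\delta^2)$. Every edge is cut with probability at least $\delta$. Each of the two clauses of an edge is falsified with probability

- $1/4$ if the edge joins different blocks;
- $\delta/2$ if it lies within a block and is cut by $v^*$;
- at most $1/2$ if it lies within a block and is not cut by $v^*$.

Thus $\tau(\mu)\le\mathrm{opt}/2+\delta m$, and Theorem 1 applies. ∎

For example, a planar triangulation has $\mathrm{opt}\ge m/3$, because every face contains an uncut edge. For triangulations of bounded degree, proving $50\%$ of the optimum takes linear size, while proving $51\%$ takes size $2^{\Omega(m)}$. The exponent is optimal up to a constant factor, since enumerating $x$ gives a proof of size $2^n\le4^m$. We have not optimized the constants.

### 5.2 Parity Constraints

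The fraction $\frac12$ reflects the two ways in which an edge can be uncut. More ways of violating a constraint lower the threshold.

Fix $r\ge2$ and take $N$ disjoint groups of $r$ variables. Each group has two soft constraints, one requiring even parity and one requiring odd parity. Each is written with its $2^{r-1}$ clauses of length $r$. Then $m=2N$, $\mathrm{opt}=N$, and the LP bound is $0$.

**Proposition 3.** *For these programs, $\mathrm{opt}>\beta$ has a single-row proof of size at most $2^rN+1$ if $\beta<2^{1-r}N$. For fixed $\varepsilon>0$ and $\beta\ge(2^{1-r}+\varepsilon)N$, every single-row proof has size $2^{\Omega(N)}$.*

*Proof.* The uniform distribution is $2$-local, with $\mu(f_j=0)=\frac12$ and $\tau=2^{1-r}N$. Theorem 1 with $\delta=\min\{\varepsilon/6,1/2\}$ gives the lower bound.

For the upper bound, let $z,z'$ be the penalty variables of a group. For $b\in\{0,1\}^s$, let $D_b(x)$ be the sum of literals that measures the Hamming distance from $b$ of the first $s$ variables of the group. We derive

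$$
z+z'+\theta_sD_b(x)\ge\theta_s,\qquad\theta_s=2^{s+1-r},
$$

for $s=r-1,\dots,0$ and all $b$. For $s=r-1$, add the model rows for the two extensions of $b$ to get $z+z'+2D_b\ge1$, and tighten coefficients. For smaller $s$, average the derived rows for the two extensions to get $z+z'+2\theta_sD_b\ge\theta_s$, and tighten again.

After fewer than $2^r$ cuts we have $z+z'\ge2^{1-r}$. Summing over the groups contradicts the cutoff. ∎

## 6 Conflict Analysis with Two-Row Cuts

Example 1 suggests applying the cut to the reason and the conflict together. We use the classical disjunctive cut of Balas (1979), which takes coefficient-wise maxima. Combining the consequences of two branches has also been used for lemma learning in SMT (Bjørner, Dutertre and de Moura 2008).

### 6.1 The Join Step

Consider a mixed binary program with finite global bounds, and a search that branches only on binary variables. Suppose $C_{\rm reason}$ propagates $x_r=1$, and this change makes $C_{\rm confl}$ infeasible. The case $x_r=0$ is symmetric.

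Let $L$ be the local box just before this change. A variable is *pinned* if $L$ fixes it to one of its global bounds. For a pinned variable with index $j$, let $s_j\ge0$ be its distance from that bound, viewed as an affine function.

**Algorithm 1 (Join).**

1. Set $C_0=C_{\rm reason}$ and $C_1=C_{\rm confl}$.
2. Scan backwards through the local bound changes on unpinned variables that led to $L$. Whenever the changed bound enters the maximal activity of $C_b$, for $b\in\{0,1\}$, add the multiple of its reason that cancels the variable in $C_b$.
3. In $C_b$, substitute $x_r=b$ and weaken all other unpinned variables using their global bounds. Scale the result to the form $\sum_ja_{bj}s_j\ge1$.
4. Return $\sum_j\max\{a_{0j},a_{1j}\}\,s_j\ge1$.

Step 2 follows the elimination of Mexi et al. (2024). It is applied here to both rows, and pinned continuous variables are kept.

**Proposition 4.** *Algorithm 1 is well defined and returns a valid inequality that is infeasible in $L$.*

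*Proof.* Let $F_b$ be the face of the global box on which $x_r=b$ and the pinned variables have their pinned values. Initially $C_b$ is infeasible in $F_b\cap L$. We show that it stays infeasible in the intersection of $F_b$ with the local box as the bound changes are undone.

Undoing a change on a pinned variable does not alter this intersection. Any other change concerns a continuous variable $y$, so it has a reason. Say it lowered the upper bound to $u$; lower bounds are symmetric. The reason has the form $y\le\phi$, where $\phi$ is affine in the other variables and $\phi\le u$ on the preceding box.

Write $C_b$ as $ay+\phi'\ge0$. If $a\le0$, undoing the change leaves the maximal activity unchanged. If $a>0$, the new row is $a\phi+\phi'\ge0$, and $a\phi+\phi'\le au+\phi'<0$ on the enlarged intersection.

After the scan, $C_b$ is infeasible in $F_b$. Substitution and weakening therefore leave a row in the $s_j$ that is violated at $s=0$. Its right-hand side is positive and can be scaled to $1$.

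Every solution satisfies the row for $b=x_r$. Since $s\ge0$, it satisfies the returned inequality. In $L$ we have $s=0$, so this inequality is infeasible there. ∎

Thus the join can replace reduction and resolution on binary variables. Continuous bound changes are resolved by linear combination as before.

### 6.2 An Exponential Gain

Take $N$ disjoint triangles with binary variables $a_i,b_i,c_i$, and let $Z_i$ be the sum of the three edge variables of triangle $i$. Then $\mathrm{opt}=N$, and we use the cutoff $\beta=N-1$. Disjoint triangles, in the stable set formulation, also separate cutting planes from plain branch-and-bound (Basu et al. 2020).

The solver propagates until it reaches a fixed point or an infeasible row. It branches on the first unfixed variable in the order $a_1,b_1,c_1,a_2,\dots$, choosing $a_i=1$ and $b_i=c_i=0$. It analyzes each conflict with joins and no further strengthening until the row is *asserting*, meaning that it propagates at an earlier decision level. It then learns this row and jumps to the lowest level at which it propagates.

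**Theorem 3.** *This solver proves $\mathrm{opt}>N-1$ in $2N$ conflicts. Every solver covered by Proposition 1 needs $2^{\Omega(N)}$ cuts or leaves for the same task.*

*Proof.* The lower bound follows from Proposition 1 and Theorem 2 with $\delta=1/48$ and $N\ge4$.

For the upper bound, let $U_k$ denote the row $Z_1+\dots+Z_k\le k-1$, so that $U_N$ is the cutoff. We show that the solver reaches the following situation for $k=N,\dots,1$.

- It is at level $3(k-1)$, having set each of the first $k-1$ triangles to $(1,0,0)$ by three decisions. In each of them, the third decision has forced one edge variable to $1$.
- Its rows are the edge rows (2), the rows $U_k,\dots,U_N$, and $Z_i+\bar a_i\ge1$ for $i>k$.
- At this level, $U_k$ has fixed all other edge variables of the first $k$ triangles to $0$. All remaining variables have bounds $[0,1]$.

The first descent establishes this for $k=N$. In this situation the rows $U_j$ with $j>k$ have slack at least $1$ and do not propagate. All bounds are $0$ or $1$, so every changed variable is pinned. On rows of the form "sum of literals $\ge1$", the join therefore acts as clause resolution, with repeated edge variables counted once.

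The next decision is $a_k=1$. It propagates one of $b_k,c_k$ to $0$. The two remaining edges demand opposite values of the other variable, which causes a conflict. After one join the row contains two binary variables of the current level, so it is not asserting. The second join gives the asserting row $Z_k+\bar a_k\ge1$.

The solver returns to level $3(k-1)$ and propagates $a_k=0$, which causes the symmetric conflict. For $k=1$ this happens at the root, and the run ends.

For $k\ge2$, two joins give $Z_k+a_k\ge1$, and a join on $a_k$ gives $Z_k\ge1$. None of the rows so far in this analysis is asserting, since each contains at least two variables that are free at all earlier levels.

The last bound change responsible for the infeasibility of $Z_k\ge1$ has reason $U_k$. Adding the two rows cancels all of $Z_k$ and gives $U_{k-1}$. This row is asserting and first propagates at level $3(k-2)$, where exactly $k-2$ edge variables have been forced to $1$. The backjump establishes the situation for $k-1$.

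Each value of $k$ costs two conflicts, which gives $2N$ in total. ∎

## 7 Conclusion

Cut-based conflict analysis remains applicable with continuous variables, but it can lose exponentially in strength, and no better single-row reduction repairs the loss. On bounded-degree planar max-cut, coefficient tightening alone attains the best bound that subexponential single-row proofs can reach, up to an additive $o(m)$. This is a statement about the existence of proofs; we do not claim that a particular solver finds them.

The loss arises when a continuous variable occurs in both rows of a resolution step, as in (3). Our results show two ways of avoiding it on these instances: recognizing implied integrality, and cutting from both rows at once. We have proved a gain for the join only on disjoint triangles and have not tested it computationally. Whether conflict analysis with joins and binary branching can prove optimality on every planar graph in polynomially many conflicts remains open.
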